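# A direct proof that local maximum points of explicitly quasiconvex functions in the intrinsic core are global minimum points

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be an explicitly quasiconvex real-valued function on a convex subset $D$ of a real topological linear space. Bagdasar and Popovici proved that a local maximum point of $f$ lying in the intrinsic core of $D$ is a global minimum point. We derive this theorem, under the same hypotheses, directly from the definitions. The proof uses one auxiliary point, one application of semistrict quasiconvexity and one application of quasiconvexity. It needs neither the local constancy of $f$ nor the fact that local minimum points are global. As an application we recover their characterization of strictly convex normed spaces by local maximum points.

**Keywords** Explicitly quasiconvex function · Local maximum point · Intrinsic core · Strictly convex space

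## 1 Introduction

Explicitly quasiconvex functions, whose study goes back to Martos [7] and Karamardian [6], behave much like convex functions with respect to extrema. For a convex function on a locally convex space, a local maximum point in the effective domain is a global minimum point (Zălinescu [10, Proposition 2.5.8]). Cambini and Martein [4, Exercise 2.22] recorded a version for interior points and lower semicontinuous semistrictly quasiconvex functions in finite dimensions. Bagdasar and Popovici [1, Theorem 3.1] established the property for all explicitly quasiconvex functions on convex subsets of real topological linear spaces, at points of the intrinsic core. They later extended it to vector-valued functions [2, 3].

The proof in [1] has two stages. The first shows that $f$ is constant near the local maximum point $x^0$, by a contradiction argument with two cases. The second passes from a local to a global minimum by means of [1, Lemma 3.1]. That lemma extends a theorem of Ponstein [8], and its proof needs another auxiliary point and another contradiction.

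We compare $x^0$ with an arbitrary point $x$ of the domain in a single step. The segment from $x$ to $x^0$ is prolonged slightly, to a point $z$. Semistrict quasiconvexity gives $f(z)\le f(x)$, and then quasiconvexity gives $f(x^0)\le f(x)$.

Prolonging a segment is a classical device. It underlies the maximum principle for convex functions [9, Theorem 32.1], and the first stage in [1] applies it to points $x$ near $x^0$. The simplification comes from observing that only $z$ has to be near $x^0$. Consequently the second stage and its lemma can be dropped altogether, and the remaining argument becomes direct. Our comparison is with the proof in [1]; we have not examined the proofs of the vector-valued extensions in [2, 3].

Section 2 fixes the terminology. Section 3 gives the proof, which uses no cited result, and shows by examples that the hypotheses are needed. Section 4 applies the theorem to strictly convex normed spaces.

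## 2 Preliminaries

In what follows, $X$ is a real topological linear space and $D\subseteq X$ is nonempty and convex. The *intrinsic core* of $D$ is

$$\operatorname{icr}D=\{x\in D\mid \forall\,v\in\operatorname{span}(D-D)\ \ \exists\,\delta>0:\ x+[0,\delta]\cdot v\subseteq D\}.$$

It contains the interior of $D$. Given $f:D\to\mathbb R$, consider the inequality

$$f((1-s)x+sz)\le\max\{f(x),f(z)\},\qquad x,z\in D,\quad s\in\,]0,1[. \tag{2.1}$$

The function $f$ is

- *quasiconvex* if (2.1) always holds;
- *semistrictly quasiconvex* if (2.1) holds strictly whenever $f(x)\ne f(z)$;
- *explicitly quasiconvex* if it has both properties.

Every convex function is explicitly quasiconvex.

A point $x^0\in D$ is a *local maximum point* of $f$ if $f\le f(x^0)$ on $V\cap D$ for some neighborhood $V$ of $x^0$. It is a *global minimum point* if $f\ge f(x^0)$ on $D$. We write $\operatorname{argmin}f$ for the set of global minimum points.

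## 3 Extremal properties of explicitly quasiconvex functions

**Theorem 3.1** (Bagdasar and Popovici [1]) *If $f:D\to\mathbb R$ is explicitly quasiconvex, then every local maximum point $x^0\in\operatorname{icr}D$ of $f$ belongs to $\operatorname{argmin}f$.*

*Proof* Let $x\in D$. For sufficiently small $t>0$, the point $z=x^0+t(x^0-x)$ lies in $D$, because $x^0\in\operatorname{icr}D$. It also satisfies $f(z)\le f(x^0)$, because $x^0$ is a local maximum point and $z\to x^0$ as $t\to0$. Fix such a $t$, and note that

$$x^0=\tfrac{t}{1+t}\,x+\tfrac{1}{1+t}\,z.$$

If $f(x)<f(z)$, semistrict quasiconvexity would give $f(x^0)<f(z)$. Hence $f(z)\le f(x)$, and quasiconvexity yields

$$f(x^0)\le\max\{f(x),f(z)\}=f(x).\qquad\square$$

**Remark 3.1** The topology and the intrinsic core serve only to produce, for each $x\in D$, one number $t>0$ such that $z\in D$ and $f(z)\le f(x^0)$. Under this weaker assumption, the same proof works in a real linear space without topology. Since values of $f$ are only compared with one another, $\mathbb R$ may also be replaced by any totally ordered set.

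**Remark 3.2** The last step of the proof shows that, for $x,z\in D$ and $y=(1-s)x+sz$ with $s\in\,]0,1[$,

$$f(z)\le f(y)\ \Longrightarrow\ f(y)\le f(x). \tag{3.1}$$

Conversely, if (3.1) holds for all such triples, then $f$ is explicitly quasiconvex. To see this, label the endpoints so that $f(x)\le f(z)$. Either $f(y)<f(z)$, or (3.1) forces $f(x)=f(y)=f(z)$. Both requirements on (2.1) are met in each case. Thus (3.1) is a restatement of explicit quasiconvexity. Hadjisavvas and Lara [5] use a quantitative implication of the same kind for strongly quasiconvex functions.

The proof invokes quasiconvexity, semistrict quasiconvexity and the condition $x^0\in\operatorname{icr}D$ once each. The following standard examples show that none of the three can be omitted.

**Example 3.1** In each case below, $X=\mathbb R$ and $x^0$ is a local maximum point that is not a global minimum point.

1° Let $D=\mathbb R$, $f(0)=1$, $f(x)=0$ for $x\ne0$, and $x^0=0$. Then $x^0\in\operatorname{icr}D$ and $f$ is semistrictly quasiconvex, but not quasiconvex.

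2° Let $D=\mathbb R$, $f(x)=\min\{x,0\}$ and $x^0=1$. Then $x^0\in\operatorname{icr}D$ and $f$ is quasiconvex, but not semistrictly quasiconvex.

3° Let $D=[0,1]$, $f(x)=x$ and $x^0=1$. Then $f$ is explicitly quasiconvex, but $x^0\notin\operatorname{icr}D$.

Local constancy, which is an intermediate step in [1], now follows from the theorem (compare [1, Corollaries 3.1 and 3.2]).

**Corollary 3.1** *Let $f:D\to\mathbb R$ be explicitly quasiconvex. A point $x^0\in\operatorname{icr}D$ is a local maximum point of $f$ if and only if $V\cap D\subseteq\operatorname{argmin}f$ for some neighborhood $V$ of $x^0$. In particular, when $D$ is open, the local maximum points form the interior of $\operatorname{argmin}f$.*

*Proof* If $f\le f(x^0)$ on $V\cap D$, then $f(x^0)=\min_D f$ by Theorem 3.1, so $V\cap D\subseteq\operatorname{argmin}f$. Conversely, this inclusion makes $f$ constant on $V\cap D$. The last assertion follows because $\operatorname{icr}D=D$ when $D$ is open. $\square$

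## 4 Applications

A real normed space $Y$ is *strictly convex* if any unit vectors $y',y''\in Y$ with $\|y'+y''\|=2$ coincide. For a linear operator $A:X\to Y$, not assumed continuous, and a point $b\in Y$, set

$$f_{A,b}(x)=\|A(x)-b\|,\qquad x\in X.$$

The next result is [1, Corollary 4.2]. We obtain it from Corollary 3.1, without the auxiliary results [1, Lemma 2.1 and Theorem 4.1]. The construction used for $3^\circ\Rightarrow1^\circ$ is that of [1].

**Corollary 4.1** *For a real normed space $Y$, the following conditions are equivalent:*

1° *$Y$ is strictly convex.*

2° *Whenever $X$ is a real topological linear space, $A:X\to Y$ is linear and nonzero, and $b\in Y$, the function $f_{A,b}$ has no local maximum point.*

3° *Condition 2° holds for $X=\mathbb R$.*

*Proof* Assume 1°, and let $x^0$ be a local maximum point of $f_{A,b}$. This function is convex, so by Corollary 3.1 it is constant near $x^0$. Given $u\in X$, put $y=A(x^0)-b$ and $h=tA(u)$. For small $t>0$ we have

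$$\|y+h\|=\|y-h\|=\|y\|.$$

If $y=0$, then $h=0$. Otherwise $(y\pm h)/\|y\|$ are unit vectors whose sum has norm $2$, and again $h=0$. Thus $A(u)=0$ for all $u\in X$, which proves 2°.

The implication $2^\circ\Rightarrow3^\circ$ is immediate.

Finally, suppose that 1° fails, and take distinct unit vectors $y',y''$ with $\|y'+y''\|=2$. Define $A(s)=s(y''-y')$ for $s\in\mathbb R$, and let $b=-y'$. Then $A\neq0$ and

$$f_{A,b}(s)=\|(1-s)y'+sy''\|\le1=f_{A,b}(1/2),\qquad s\in[0,1].$$

So $1/2$ is a local maximum point, and 3° fails. $\square$
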